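# Clustered eigenvalues and the matrix-vector complexity of low-rank approximation of matrix functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persson, Chen and Musco bounded the error of a single-vector Krylov method for rank-$k$ approximation of a matrix function $f(A)$. Their bound contains a factor $\gamma_{\min}^{-2(k-1)}$, where $\gamma_{\min}$ is the smallest gap among the $k$ leading eigenvalues. We determine how far this dependence can be improved, in exact arithmetic, for Lipschitz $f$ with a gap after the $k$th singular value of $f(A)$. The answer is that each gap can be raised to roughly the target accuracy, and no further. For any prescribed leading eigenvalues and any compact set containing the others, we find the worst-case number of matrix-vector products needed by adaptive randomized algorithms, up to absolute constants, in sufficiently large dimension. For unknown eigenvalues, we prove a bound free of $\gamma_{\min}$ at the cost of a factor $\log k$. For a known $k$-fold eigenvalue and $D$ known other eigenvalues of large multiplicity, exactly $k+D-1$ products are needed to reach every positive tolerance, whereas Krylov methods of any block size with oblivious starting vectors need $kD$.

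**Key words.** Low-rank approximation, Matrix functions, Krylov subspace methods, Query complexity

**MSC Classes.** 65F55, 65F60, 68Q17, 68W20

## 1 Introduction

Low-rank approximations of a matrix function $f(A)$ are used to estimate traces and to apply solution operators cheaply. Usually the symmetric matrix $A\in\mathbb R^{n\times n}$ is available only through matrix-vector products (matvecs), and their number measures the cost.

Building on work of Chen and Hallman [5], Persson, Chen and Musco [15] analyzed Krylov methods for this task. Order the eigenvalues so that $|f(\lambda_1)|\ge\dots\ge|f(\lambda_n)|$. Their bounds involve
$$\mathcal E(s;f)=\min_{\deg p\le s-1}\ \sum_{j>k}p(\lambda_j)^2\ \max_{i\le k}\Big|\frac{f(\lambda_i)}{p(\lambda_i)}\Big|^2. \tag{1}$$
Apart from a polynomial approximation term controlled by a parameter $r$, their block method has squared excess error $O(\mathcal E(s;f))$ after $O(k(s+r))$ matvecs. Their single-vector method uses only $k+s+r$ matvecs, but its bound is $O(k^4\gamma_{\min}^{-2(k-1)}\mathcal E(s;f))$ [15, Theorem 4.1]. Here $\gamma_{\min}$ is the smallest relative gap among $\lambda_1,\dots,\lambda_k$.

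For Krylov subspaces, Kressner and Shao [12] show that this exponent is sharp and find its analogue for larger blocks. One can split a cluster by perturbing $A$ at random [13], but this also moves the remaining eigenvalues, and so changes $\mathcal E(s;f)$. This leaves open whether the gap factor belongs to the problem or only to the method.

Existing lower bounds for general algorithms do not decide this. Those of Simchowitz, El Alaoui and Recht [16] and Zhang et al. [20] grow linearly in $k$, but concern particular random matrix ensembles. Those of Dereziński, Epperly and Meyer [8] and Chen et al. [4] allow a prescribed spectral set, but concern one linear system or spectral sum. They use the simulation of Chewi et al. [6], which replaces $m$ adaptive matvecs by a block Krylov subspace of dimension of order $m^2$.

We answer the question as follows. Let $\Sigma$ be a compact set containing the trailing eigenvalues. For $\eta>0$, let $d(\eta)$ be the least $s$ such that for each $i\le k$ some real polynomial $p$ of degree at most $s$ satisfies
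$$p(\lambda_i)=1,\qquad |p(x)|\le\prod_{j=1}^k\frac{|\lambda_i-\lambda_j|+\eta}{|x-\lambda_j|}\quad\text{for all }x\in\Sigma. \tag{2}$$
The gaps enter (2) as a product, but each is raised to at least $\eta$. Under the assumptions of Section 1.1, we make three contributions.

First, for prescribed $\lambda_1,\dots,\lambda_k$ and $\Sigma$ and large $n$, reaching excess error $\varepsilon$ takes
$$\Theta\big(k+d(\varepsilon/n)\big)$$
matvecs in the worst case, with absolute constants (Theorem 4.5). The leading eigenvalues may be clustered in any way and may lie in the interior of the spectrum. The lower bound also shows that the exponent in $\gamma_{\min}^{-2(k-1)}$ is sharp for all algorithms at accuracies below the gaps (Corollary 4.6).

Second, we give an algorithm that knows no eigenvalues and uses $O((k+s)\log 2k)$ matvecs. It succeeds once $\mathcal E(s;f)$ is below a threshold that does not involve $\gamma_{\min}$ (Theorem 3.6).

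Third, for a known $k$-fold eigenvalue, we show that the best error after $m$ matvecs is governed by the $k$th root of a filter of degree about $m$. Krylov methods with oblivious starting vectors are limited to a filter of degree $m/k$. This can make them quadratically more expensive (Section 5).

**Remark.** Our algorithms rely on severe cancellation, and we make no claim about floating-point arithmetic. Our lower bounds use trailing eigenvalues of high multiplicity. They are worst-case bounds for each set $\Sigma$, and need not hold for each individual matrix.

### 1.1 Notation

Let $1\le k<n$ and $A=U\Lambda U^T$. We write $u_j$ for the columns of $U$, and $U_k,\Lambda_k$ and $U_{n\setminus k},\Lambda_{n\setminus k}$ for the leading and trailing parts. After rescaling, we assume that $\|A\|_2\le1$ and that $f:\mathbb R\to[-1,1]$ is 1-Lipschitz. We also assume
$$|f(\lambda_k)|-|f(\lambda_{k+1})|\ge\gamma>0. \tag{3}$$
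Hence $\gamma\le1$, and leading and trailing eigenvalues are at least $\gamma$ apart. The *excess error* of a matrix $B$ of rank at most $k$ is
$$\operatorname{err}(B)=\big(\|f(A)-B\|_F^2-\|f(\Lambda_{n\setminus k})\|_F^2\big)^{1/2}.$$

Fix $\lambda_1,\dots,\lambda_k$ and a nonempty compact set $\Sigma\subset[-1,1]$ with $\max_\Sigma|f|\le|f(\lambda_k)|-\gamma$. Let $\mathcal M_n$ be the set of symmetric $n\times n$ matrices with these leading eigenvalues and all others in $\Sigma$. An algorithm *reaches accuracy* $\varepsilon$ if its output has $\operatorname{err}(B)\le\varepsilon$ with probability at least $0.9$ for every $A\in\mathcal M_n$. It may be adaptive and randomized, and may depend on $f$, $\varepsilon$ and $\mathcal M_n$.

The function $d$ is nonincreasing. Taking for $p$ a power of $1-(x-\lambda_i)^2/4$ shows that $d(\eta)=O(k\gamma^{-2}\log(2/\eta))$ for $\eta\le1$.

We write $\mathbb P_s$ for the real polynomials of degree at most $s$, $\mathcal K_s(A,\omega)=\{p(A)\omega:p\in\mathbb P_{s-1}\}$, and $\sigma_j$ for the $j$th largest singular value. The letters $c,C$ denote positive absolute constants that may change between occurrences. For $\varepsilon\in(0,1)$ we put $\tau=\varepsilon\gamma/n\le1/2$.

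## 2 Forced Krylov low-rank approximation

A Krylov sequence sees only one direction in each eigenspace. We remove this restriction by adding a random forcing term, which leaves $A$ unchanged.

### 2.1 The forced recurrence

Take shifts $z_1,\dots,z_\ell$ in the open upper half-plane and vectors $\omega_1,\dots,\omega_\ell\in\mathbb R^n$. Define
$$w_0=0,\qquad w_{t+1}=Aw_t+\sum_{j=1}^\ell z_j^t\,\omega_j. \tag{4}$$
Let $x_j=(A-z_jI)^{-1}\omega_j$. By induction, $w_t=\sum_j(A^t-z_j^tI)x_j$. Therefore, for every complex polynomial $\phi$ of degree at most $q$, the complex span of $w_1,\dots,w_q$ contains
$$w(\phi)=\phi(A)\sum_jx_j-\sum_j\phi(z_j)x_j. \tag{5}$$
If $\phi$ is small on the spectrum and selects one shift, then $w(\phi)$ approximates a step of inverse iteration from the corresponding $\omega_j$. One sequence thus serves $\ell$ independent vectors.

The recurrence is a Krylov sequence for a block triangular matrix with diagonal blocks $A$ and $\operatorname{diag}(z_j)$. Such augmented matrices are familiar from exponential integrators [1]. Soodhalter [18] treats shifted systems with unrelated right-hand sides through the associated Sylvester equation.

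### 2.2 The algorithm

Ritz values in the interior of the spectrum can be spurious. We therefore perturb the projected matrix and rank its eigenpairs by a score that penalizes the residual.

**Algorithm 1** (Forced Krylov low-rank approximation).

**input:** $A$, $f$, rank $k$, shifts $z_1,\dots,z_\ell$, depth $q$, number of repetitions $L$.

1. For $l=1,\dots,L$, draw independent standard Gaussian vectors $\omega_1^{(l)},\dots,\omega_\ell^{(l)}$ and compute $w_1,\dots,w_q$ by (4).
2. Let $Q$ be an orthonormal basis for the span of the real and imaginary parts of all the $w_t$. Set $T=Q^TAQ$ and $R=AQ-QT$.
3. Draw $t$ uniformly from $[0,1]$. Compute orthonormal eigenpairs $(\theta_a,y_a)$ of $T+tR^TR$.
4. Give each pair the score $f(\theta_a)^2-2\|(A-\theta_aI)Qy_a\|_2$.
5. **return** $B=\sum_a f(\theta_a)(Qy_a)(Qy_a)^T$, summed over the $k$ pairs of highest score (all pairs, if there are fewer).

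The products $Aw_1,\dots,Aw_q$ determine $AQ$, so the cost is at most $2Lq$ real matvecs.

## 3 Error bounds

Section 3.1 reduces the error to a subspace angle. Section 3.2 bounds this angle in terms of a Gaussian matrix, whose conditioning we study in Section 3.3. Section 3.4 combines the results.

### 3.1 Error bounds for the extraction step

We use a theorem of Kahan [14, Section 11.10]. If $M$ is symmetric and $Z$ has $k$ independent columns, then $\lambda_1,\dots,\lambda_k$ can be matched with $k$ eigenvalues of $M$, counted with multiplicity, each within distance $\sqrt2\,\|MZ-Z\Lambda_k\|_2/\sigma_k(Z)$. The averaging over $t$ below follows an idea of Wegner [19].

**Lemma 3.1.** *If $\|(I-QQ^T)U_k\|_2\le\zeta\le1/2$, then $\operatorname{err}(B)^2\le140k\sqrt{n\zeta}$ with probability at least $0.99$ over $t$.*

*Proof.* For a unit vector $v$, the Lipschitz condition gives $|v^Tf(A)v-f(\theta)|\le\|(A-\theta I)v\|_2$. Expanding $\|f(A)-B\|_F^2$ therefore yields
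$$\operatorname{err}(B)^2\le\sum_{i\le k}f(\lambda_i)^2-(\text{sum of the selected scores}). \tag{6}$$
It suffices to find $k$ pairs with a large total score.

Write $U_k=QZ+E$ with $Q^TE=0$. From $AU_k=U_k\Lambda_k$ we get $\|TZ-Z\Lambda_k\|_2\le\zeta$ and $\|RZ\|_2\le2\zeta$. Also $\|R\|_2\le1$ and $\sigma_k(Z)\ge\sqrt3/2$. For every $t$, Kahan's theorem matches the $\lambda_i$ with $k$ eigenvalues of $T+tR^TR$ within distance $5\zeta$.

Let $\mathcal I$ be the union of the intervals $[\lambda_i-5\zeta,\lambda_i+5\zeta]$, $i\le k$. The sum of $\|Ry_a\|_2^2$ over $\theta_a\in\mathcal I$ does not depend on the eigenbasis, so we may choose the eigenpairs analytic in $t$. Then $\theta_a'(t)=\|Ry_a(t)\|_2^2\ge0$, and
$$\int_0^1\sum_{a:\,\theta_a(t)\in\mathcal I}\|Ry_a(t)\|_2^2\,dt\le n|\mathcal I|\le10kn\zeta.$$
With probability $0.99$ the integrand is at most $1000kn\zeta$.

The residual $(A-\theta_aI)Qy_a=Ry_a-tQR^TRy_a$ has norm at most $2\|Ry_a\|_2$. By the Cauchy–Schwarz inequality, the matched pairs have total score at least
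$$\sum_{i\le k}f(\lambda_i)^2-10k\zeta-4k\sqrt{1000n\zeta}.$$
Inserting this in (6) proves the lemma. ∎

### 3.2 Structural bounds

Let $\Omega$ be the matrix whose columns are all the vectors $\omega_j^{(l)}$. For $\ell\ge k$, define $X\in\mathbb R^{k\times kL}$ by
$$X_{i,(a,l)}=\frac{(\operatorname{Im}z_a)^2}{|\lambda_i-z_a|^2}\;u_i^T\omega_a^{(l)},\qquad i,a\le k,\quad l\le L. \tag{7}$$

**Lemma 3.2.** *Let $0<h_0\le h\le\gamma/6$. Suppose that $h_0\le\operatorname{Im}z_j\le2h$ for all $j$, and $|z_a-\lambda_a|\le3h$ for $a\le k$. Suppose that for each $a\le k$ a complex polynomial $\phi_a$ of degree at most $q$ satisfies*
$$\phi_a(z_j)=\delta_{aj}\ \ (j\le\ell),\qquad\phi_a(\lambda_i)=0\ \ (i\le k),\qquad|\phi_a(\lambda_i)|\le h_0/\gamma\ \ (i>k). \tag{8}$$
*If $X$ has rank $k$, then*
$$\|(I-QQ^T)U_k\|_2\le\frac{6h\sqrt{k\ell}\,\|\Omega\|_F}{\gamma\,\sigma_k(X)}.$$

*Proof.* In each repetition, form the vectors $v_a=-(\operatorname{Im}z_a)\operatorname{Im}w(\phi_a)$ for $a\le k$. They lie in $\operatorname{range}(Q)$. Collect them in a matrix $V$. By (5) and (8), $w(\phi_a)=\phi_a(A)\sum_jx_j-x_a$, and hence $U_k^TV=X$.

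Since $\|x_j\|_2\le\|\omega_j\|_2/h_0$ and $\|U_{n\setminus k}^Tx_a\|_2\le2\|\omega_a\|_2/\gamma$, we have
$$\|U_{n\setminus k}^Tv_a\|_2\le\frac{6h}{\gamma}\sum_j\|\omega_j\|_2.$$
Thus $\|U_{n\setminus k}^TV\|_F\le6h\sqrt{k\ell}\,\|\Omega\|_F/\gamma$. The claim follows from $VX^\dagger-U_k=U_{n\setminus k}U_{n\setminus k}^TVX^\dagger$. ∎

To build the $\phi_a$, we need filters that stay large near $\lambda_a$.

**Lemma 3.3.** *Let $a\le k$ and $p\in\mathbb P_s$ with $p(\lambda_a)=1$. Without changing these properties or increasing $|p|$ at any trailing eigenvalue, we can arrange that $|p(z)|\ge1/2$ whenever $|z-\lambda_a|\le\gamma/(4\min\{s,n\})$.*

*Proof.* If $s>n$, first replace $p$ by the normalized polynomial whose roots are the trailing eigenvalues. Write $p$ as a product of factors $(x-r)/(\lambda_a-r)$. A factor with $|r-\lambda_a|\le\gamma/2$ has modulus at least one at each trailing eigenvalue, so we delete it. Each remaining factor has modulus at least $1-2|z-\lambda_a|/\gamma$ at $z$. Bernoulli's inequality finishes the proof. ∎

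### 3.3 Probabilistic bounds

The entries of $X$ are independent, but their variances are very uneven. Given real numbers $\mu_1,\dots,\mu_{k'}$ and $h>0$, put
$$\kappa_{ia}=\frac{h^2}{(\mu_i-\mu_a)^2+h^2}.$$
Suppose $|\operatorname{Re}z_a-\mu_a|\le h$ and $h\le\operatorname{Im}z_a\le2h$. Then $|\mu_i-z_a|$ and $|\mu_i-\mu_a-\mathrm ih|$ agree within a factor $1+\sqrt2$. Hence the corresponding weight in (7) lies in $[\kappa_{ia}/6,\,24\kappa_{ia}]$.

**Lemma 3.4.** *Let $X\in\mathbb R^{k'\times k'L}$ have independent centered Gaussian entries, with the standard deviation of $X_{i,(a,l)}$ in $[\kappa_{ia}/6,\,24\kappa_{ia}]$.*

*(i) Suppose that for each $i$ at least $\nu$ indices $a$ satisfy $|\mu_i-\mu_a|\le h$. If $L\ge C\max\{1,\log(2k')/\nu\}$, then $\sigma_{k'}(X)\ge1$ with probability at least $0.99$.*

*(ii) If $L=1$ and $\delta\in(0,1)$, then $\|X^{-1}\|_2\le C^{k'}\delta^{-3}$ with probability at least $1-\delta$.*

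Part (i) suits large clusters and part (ii) suits small ones. The negative-moment argument in (ii) is in the spirit of Barvinok [2], and Kressner and Shao [12] use a similar one for block Krylov matrices.

*Proof.* By Sinkhorn's theorem [17], a symmetric matrix with positive entries has a symmetric doubly stochastic scaling. So there are $r_i>0$ such that $P_{ia}=r_i\kappa_{ia}^2r_a$ is doubly stochastic. Since $\kappa_{ii}=1$, we have $r_i\le1$.

Let $\widetilde X_{i,(a,l)}=\sqrt{r_ir_a}\,X_{i,(a,l)}$. Then $\sigma_{k'}(X)\ge\sigma_{k'}(\widetilde X)$, and the variances of $\widetilde X$ lie in $[P_{ia}/36,\,576P_{ia}]$.

(i) If $|\mu_i-\mu_{i'}|\le h$, then $\kappa_{ia}^2$ and $\kappa_{i'a}^2$ agree within a factor 16 for all $a$. So do $r_i=1/\sum_a\kappa_{ia}^2r_a$ and $r_{i'}$. Thus $P_{ia}\le256P_{i'a}$, and summing over $i'$ gives $P_{ia}\le256/\nu$.

We apply a bound of Cai, Han and Zhang [3]. Let $Z\in\mathbb R^{p_1\times p_2}$ have independent centered Gaussian entries. Let $\sigma_R^2$, $\sigma_C^2$ and $\sigma_*^2$ be the largest row sum, column sum and entry of its variance matrix. Then
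$$\mathbb E\|ZZ^T-\mathbb EZZ^T\|_2\le C\Big(\sigma_C\sigma_R+\sigma_C^2+\sigma_R\sigma_*\sqrt{\log(p_1+p_2)}+\sigma_*^2\log(p_1+p_2)\Big).$$
For $Z=\widetilde X$, the right side is $O(\sqrt{L\beta}+\beta)$ with $\beta=1+\log(2k'L)/\nu$. This is an arbitrarily small multiple of $L$ if the constant in the hypothesis is large. Since $\mathbb E\widetilde X\widetilde X^T\succeq(L/36)I$, Markov's inequality proves (i).

(ii) The second moment of a determinant with independent centered entries is the permanent of its variance matrix. A doubly stochastic matrix of order $k'$ has permanent at least $k'!/k'^{k'}$ [10], so $\mathbb E(\det\widetilde X)^2\ge(36e)^{-k'}$. A nonnegative matrix has permanent at most the product of its row sums, so every cofactor has second moment at most $576^{k'}$.

Let $D_t$ be the conditional expectation of $(\det\widetilde X)^2$ given the first $t$ rows. Given the first $t-1$ rows, $D_t/D_{t-1}$ is a positive semidefinite Gaussian quadratic form with mean one. It is therefore a convex combination of squares of standard Gaussians $g$. By convexity, the conditional mean of $(D_t/D_{t-1})^{-1/4}$ is at most $\mathbb E|g|^{-1/2}<2$. Hence
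$$\mathbb E|\det\widetilde X|^{-1/2}\le2^{k'}(36e)^{k'/4}.$$
Now apply Markov's inequality to the determinant and to the adjugate, and use Cramer's rule. ∎

### 3.4 Error bounds for forced Krylov low-rank approximation

**Theorem 3.5.** *Let $\varepsilon\in(0,1)$. There are $k$ shifts, depending only on $\lambda_1,\dots,\lambda_k$ and $\tau$, for which Algorithm 1 with $L=O(1)$ and $q=2k+2d(\tau^C)$ reaches accuracy $\varepsilon$.*

*Proof.* Put $h=\tau^{C_2}$ and $h_0=h(2k)^{-C_1}$, where $C_1\ge2$ and then $C_2$ will be chosen large.

*The shifts.* Join $i,j\le k$ if $|\lambda_i-\lambda_j|\le h/k$, and call the connected components groups. Each group has diameter at most $h$. A group is large if it has at least $\log2k$ members, and small otherwise. Set
$$z_j=\lambda_j+\mathrm i(1+j/k)h_j,$$
where $h_j=h$ in large groups and $h_j=h_0$ in small groups. Any two imaginary parts differ by at least $h_0/k$.

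*The filters.* Let $\eta=h_0/(100k^2)$, which is at least $\tau^C$ for a suitable $C$. For $a\le k$, take $p\in\mathbb P_{d(\eta)}$ satisfying (2) with $i=a$. By Lemma 3.3, we may assume $|p(z_a)|\ge1/2$ while keeping the bound in (2) at the trailing eigenvalues. Define
$$\phi_a(x)=\frac{p(x)^2}{p(z_a)^2}\prod_{j\le k}\frac{x-\lambda_j}{z_a-\lambda_j}\prod_{j\ne a}\frac{x-z_j}{z_a-z_j}.$$
Its degree is at most $q$, and it satisfies the first two conditions in (8).

Put $\delta_j=|\lambda_a-\lambda_j|$. Each denominator in the two products has modulus at least $\max\{\delta_j,h_0/k\}$. At a trailing eigenvalue $x$, therefore,
$$\begin{aligned}|\phi_a(x)|&\le\frac{4\eta}{|x-\lambda_a|}\prod_{j\le k}\frac{\delta_j+\eta}{|z_a-\lambda_j|}\prod_{j\ne a}\frac{(\delta_j+\eta)\,|x-z_j|}{|z_a-z_j|\,|x-\lambda_j|}\\&\le\frac{4\eta}{\gamma}\Big(1+\frac{k\eta}{h_0}\Big)^{2k}\Big(1+\frac{2h}\gamma\Big)^k\le\frac{h_0}{\gamma}.\end{aligned}$$

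*The conditioning.* For $a$ in a small group, discard the columns $(a,l)$ of $X$ with $l\ge2$. This cannot increase $\sigma_k(X)$. In column $(a,1)$, set to zero the entries whose rows lie outside the group of $a$. Listing small groups first, we obtain
$$X_0=\begin{bmatrix}X_{11}&X_{12}\\0&X_{22}\end{bmatrix},$$
where $X_{11}$ is block diagonal, with square blocks of order less than $\log2k$. Each of the following holds with probability at least $0.99$.

- $\|X_{11}^{-1}\|_2\le C^{\log2k}(100k)^3$, by Lemma 3.4(ii) with $h_0$ in place of $h$ and a union bound.
- $X_{22}$ has a right inverse of norm at most one, by Lemma 3.4(i) with $\nu\ge\log2k$ and a constant $L$.
- $\|X_{12}\|_F\le10k\sqrt L$, since all variances are at most one.
- The entries set to zero have Frobenius norm at most $10k(2k)^{2-2C_1}$, since their standard deviations are at most $(2h_0k/h)^2$.

The first three statements give $X_0$ a right inverse of norm at most $(2k)^{C_0}$, with $C_0$ independent of $C_1$ and $C_2$. For large $C_1$, the fourth then gives $\sigma_k(X)\ge(2k)^{-C_0}/2$.

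With probability $0.99$ we also have $\|\Omega\|_F\le10\sqrt{nkL}$. Lemma 3.2 now gives $\|(I-QQ^T)U_k\|_2\le h\tau^{-C_3}$, with $C_3$ independent of $C_2$. Taking $C_2$ large and applying Lemma 3.1 completes the proof. ∎

When the eigenvalues are unknown, the shifts can be found from $O(\log2k)$ ordinary Krylov sequences. The proof of the next result is in Appendix A.

**Theorem 3.6.** *There is an algorithm with inputs $f,k,s,\gamma$ and $\varepsilon\in(0,1)$ that uses $O((k+s)\log2k)$ matvecs and has the following property. For every $A$ with $\|A\|_2\le1$ that satisfies (3) and*
$$\mathcal E(s;f)\le(\varepsilon\gamma/n)^{Ck},$$
*its output has $\operatorname{err}(B)\le\varepsilon$ with probability at least $0.9$.*

In comparison with [15, Theorem 4.1], a fixed power of $\varepsilon\gamma/n$ takes the place of $\gamma_{\min}$. The quantity $\mathcal E(s;f)$ is still that of the unperturbed matrix, and no polynomial approximation of $f$ appears. For example, if there are at most $D$ distinct trailing eigenvalues, then $\mathcal E(D+1;f)=0$. Any positive tolerance then costs $O((k+D)\log2k)$ matvecs.

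## 4 Lower bounds

We now show that every successful algorithm implicitly constructs a polynomial satisfying (2).

Let $P$ be an orthogonal projector of rank at most $k$ with $PB=B$, and put $a_j=\|Pu_j\|_2^2$. Then $\|f(A)-B\|_F^2\ge\sum_jf(\lambda_j)^2(1-a_j)$ and $\sum_{j>k}a_j\le\sum_{j\le k}(1-a_j)$. Since $f(\lambda_k)^2-f(\lambda_{k+1})^2\ge\gamma^2$, it follows that
$$\operatorname{err}(B)\ge\gamma\,\|(I-P)U_k\|_F. \tag{9}$$
So it suffices to study how well an algorithm can find the leading subspace.

### 4.1 The structure of adaptive algorithms

The next lemma rests on the rotation invariance argument of [6]. We retain the number of matvecs as the order of a nilpotent matrix. In the language of systems theory [11], we bound the McMillan degree of the output.

**Lemma 4.1.** *Let $A=U\Lambda U^T$ with $\Lambda$ fixed and $U$ Haar distributed. Suppose an algorithm makes $m$ matvecs and returns $Y\in\mathbb R^{n\times k}$. Let $b=m+k\le n/2$. On an enlarged probability space there is $\Omega\in\mathbb R^{n\times b}$ such that $U^T\Omega$ is standard Gaussian and, almost surely, every eigenpair $(x,u)$ of $A$ satisfies*
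$$u^TY=u^T\Omega\,M(x),\qquad M(x)=E_0+xE(I-xN)^{-1}K.$$
*Here $E_0,E,N,K$ are random matrices, and $N\in\mathbb R^{m\times m}$ is strictly upper triangular.*

*Proof.* Condition on the algorithm's own randomness. Let $v_1,\dots,v_m$ be the queries and $v_{m+1},\dots,v_b$ the columns of $Y$.

Start with $W_1=\{0\}$. At step $t$, choose from the information available to the algorithm a unit vector $e_t\perp W_t$ with $v_t\in W_t+\operatorname{span}(e_t)$. Obtain $W_{t+1}$ by adjoining $e_t$ and, if $t\le m$, also $Av_t$. With a fresh standard Gaussian vector $\xi_t$, put
$$\omega_t=P_{W_t}\xi_t+\|(I-P_{W_t})\xi_t\|_2\,e_t.$$

We reveal $U$ gradually. At step $t$ we first reveal $U^Te_t$, which determines $U^Tv_t$. If $t\le m$, we then reveal $Av_t=U(\Lambda U^Tv_t)$. Each operation reveals the image or preimage of a known vector. Hence, before step $t$, the matrix $U^T$ is uniform among the orthogonal matrices with the revealed restriction to $W_t$.

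Given the past, $U^Te_t$ is therefore uniform on the unit sphere of $(U^TW_t)^\perp$ and independent of $\xi_t$. It follows that $U^T\omega_t$ is standard Gaussian and independent of the past.

Almost surely, $v_t$ is a combination of $\omega_1,\dots,\omega_t$ and the earlier replies. With $V=[v_1\ \cdots\ v_m]$, this reads
$$V=\Omega E+AVN,\qquad Y=\Omega E_0+AVK.$$
Multiply both identities by $u^T$ and eliminate $u^TV$. ∎

We next describe the hard instances. Let $b=m+k$ and $n\ge900b^2$, and take $\Sigma'\subseteq\Sigma$ with $1\le|\Sigma'|\le b$. Distribute the trailing eigenvalues as evenly as possible over $\Sigma'$, so that each point has multiplicity $n_x\ge n/(2b)$. Let $U$ be Haar distributed.

Put $G=U_k^T\Omega$. For $x\in\Sigma'$, let $G_x$ consist of the $n_x$ rows of $U^T\Omega$ that belong to $x$. For a standard Gaussian $p_1\times p_2$ matrix with $p_1\ge p_2$, each of the bounds $\sigma_1\le\sqrt{p_1}+\sqrt{p_2}+t$ and $\sigma_{p_2}\ge\sqrt{p_1}-\sqrt{p_2}-t$ fails with probability at most $e^{-t^2/2}$ [7].

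Take $t=3\sqrt b$. With probability at least $1-(b+1)e^{-9b/2}\ge0.97$, we have $\|G\|_2\le5\sqrt b$ and $\sigma_b(G_x)\ge\sqrt{n_x}/2$ for all $x\in\Sigma'$. Then
$$\|Gv\|_2\le\rho\,\|G_xv\|_2\quad\text{for all }v\in\mathbb R^b,\ x\in\Sigma',\qquad\text{where }\rho=\frac{15b}{\sqrt n}\le\frac12. \tag{10}$$
Since (10) holds for all $v$ at once, the dependence of $M$ on $\Omega$ is harmless.

**Lemma 4.2.** *Suppose an algorithm reaches accuracy $\varepsilon\le\gamma/2$ with $m$ matvecs. Let $b$, $n$ and $\Sigma'$ be as above, and put $\eta=40b\varepsilon/(\gamma\sqrt n)$. Then there is a $k\times k$ matrix polynomial $\Phi$ such that:*

*(a) for each $j\le k$, the $j$th row of $\Phi(\lambda_j)$ is the $j$th row of $I$;*

*(b) $\|\Phi(x)\|_2\le\eta/2<1$ for $x\in\Sigma'$;*

*(c) for each $y\in\mathbb R$, $\Phi(x)-\Phi(y)=(x-y)J_y(I-xN)^{-1}K'$, where $N\in\mathbb R^{m\times m}$ is strictly upper triangular and only $J_y$ depends on $y$.*

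*Proof.* Run the algorithm on the hard instance. Let $Y$ be an orthonormal basis of a $k$-dimensional space containing $\operatorname{range}(B)$, and apply Lemma 4.1. Fix an outcome in which the algorithm succeeds and (10) holds.

By (9), the largest principal angle $\vartheta$ between $Y$ and $U_k$ has $\sin\vartheta\le\varepsilon/\gamma\le1/2$. So $Z=U_k^TY$ is invertible. Define $\Phi(x)=GM(x)Z^{-1}$.

Property (a) is Lemma 4.1 for $u=u_j$. For $x\in\Sigma'$, the matrix $G_xM(x)Z^{-1}$ consists of rows of $U_{n\setminus k}^TYZ^{-1}$, whose norm is $\tan\vartheta$. Thus (10) gives $\|\Phi(x)\|_2\le\rho\tan\vartheta\le\eta/2$. Finally, (c) follows from
$$M(x)-M(y)=(x-y)E(I-yN)^{-1}(I-xN)^{-1}K.\qquad∎$$

### 4.2 The matrix-vector complexity

**Theorem 4.3.** *Let $0<\varepsilon\le\gamma/2$ and $n\ge900(m+k)^2$. If an algorithm reaches accuracy $\varepsilon$ with $m$ matvecs, then*
$$m\ge\max\{k,\ d(\eta)\},\qquad\eta=\frac{40(m+k)\,\varepsilon}{\gamma\sqrt n}.$$

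*Proof.* For any admissible $\Sigma'$, take $\Phi$ from Lemma 4.2. Let the $j$th row of $J\in\mathbb R^{k\times m}$ be the $j$th row of $J_{\lambda_j}$. By (a) and (c),
$$\Phi(x)-I=(xI-\Lambda_k)H(x),\qquad H(x)=J(I-xN)^{-1}K'. \tag{11}$$
For $x\in\Sigma'$, the left side is invertible by (b), while the right side has rank at most $m$. Hence $m\ge k$.

Suppose that $m<d(\eta)$. Then for some $i$, no $p\in\mathbb P_m$ satisfies (2). Each $x\in\Sigma$ imposes a closed convex constraint on the $m$-dimensional affine space $\{p\in\mathbb P_m:p(\lambda_i)=1\}$. Any $m$ distinct points cut out a compact set, so finitely many of the constraints are already infeasible. By Helly's theorem, at most $m+1$ of them are infeasible. Let $\Sigma'$ be the corresponding points, and take $H$ from (11) for this $\Sigma'$.

Consider
$$p(x)=\det\big(I_k+(x-\lambda_i)H(x)\big)=\det\big(I_m-xN+(x-\lambda_i)K'J\big). \tag{12}$$
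The second equality uses Sylvester's determinant identity and $\det(I-xN)=1$. Thus $p\in\mathbb P_m$ and $p(\lambda_i)=1$.

For $x\in\Sigma'$, equation (11) gives
$$I+(x-\lambda_i)H(x)=(xI-\Lambda_k)^{-1}\big[\lambda_iI-\Lambda_k+(x-\lambda_i)\Phi(x)\big].$$
Since $|x-\lambda_i|\le2$, the $j$th row of the bracket has norm at most $|\lambda_i-\lambda_j|+\eta$. By Hadamard's inequality, $p$ satisfies (2) on $\Sigma'$. This contradicts the choice of $\Sigma'$. ∎

Theorems 3.5 and 4.3 evaluate $d$ at different arguments. The next lemma shows that this costs only a constant factor.

**Lemma 4.4.** *If $0<\eta\le\gamma/(4k)$, then $d(3\eta^2/\gamma)\le2d(\eta)+k$.*

*Proof.* Let $p$ satisfy (2), and put $\delta_j=|\lambda_i-\lambda_j|$. Define
$$\tilde p(x)=p(x)^2\prod_{j:\,\delta_j>\gamma/2}\frac{x-\lambda_j}{\lambda_i-\lambda_j}.$$
For $x\in\Sigma$,
$$|\tilde p(x)|\prod_{j\le k}|x-\lambda_j|\le\prod_{\delta_j>\gamma/2}\delta_j\Big(1+\frac{2\eta}\gamma\Big)^2\ \prod_{\delta_j\le\gamma/2}\frac{(\delta_j+\eta)^2}{\gamma}.$$
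Each factor of the last product is at most $\delta_j+2\eta^2/\gamma$. The factor with $j=i$ equals $\eta^2/\gamma$, which leaves room for $(1+2\eta/\gamma)^{2k}\le e<3$. ∎

We can now state the main result.

**Theorem 4.5.** *Let $0<\varepsilon\le\gamma/2$ and $m_*=k+d(\varepsilon/n)$, and suppose $n\ge(80m_*/\gamma)^6$. Then the least number of matvecs with which accuracy $\varepsilon$ can be reached lies between $c\,m_*$ and $C\,m_*$.*

With the other data fixed, $m_*=O(\log n)$. So the condition holds for all large $n$.

*Proof.* Put $\eta_1=(\varepsilon/n)^{1/3}\le(\gamma/80k)^2$. For $\eta\le\eta_1$ we have $3\eta^2/\gamma\le\eta^{3/2}$, so Lemma 4.4 gives
$$k+d(\eta^{3/2})\le2\big(k+d(\eta)\big).$$
Hence $k+d(\eta_1^a)=\Theta(m_*)$ for each fixed $a\ge1$. Since $\tau\ge\eta_1^6$, Theorem 3.5 gives the upper bound.

If $m\le m_*$ matvecs suffice, then Theorem 4.3 applies with $\eta\le80m_*\varepsilon/(\gamma\sqrt n)\le\eta_1$. Therefore $m\ge(k+d(\eta_1))/2\ge c\,m_*$. ∎

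The lower bound can also be expressed in the terms of [15].

**Corollary 4.6.** *In the setting of Theorem 4.3, let $k\ge2$. Suppose the leading eigenvalues are equally spaced with spacing $0<g\le\gamma/(4km)$, and that $\varepsilon\le\gamma g/2$. Then, for every $A\in\mathcal M_n$,*
$$\varepsilon^2\ge\frac{\gamma^{2k+2}}{6400\,(m+k)^2\,k^{2k-2}}\cdot\frac{\mathcal E(m+1;f)}{g^{2(k-1)}}.$$

*Proof.* Here $\eta\le g$. Theorem 4.3 provides $p\in\mathbb P_m$ with $p(\lambda_1)=1$ and $|p|\le\eta(kg)^{k-1}\gamma^{-k}$ on $\Sigma$. By Lemma 3.3 we may assume $|p(\lambda_j)|\ge1/2$ for all $j\le k$. Hence $\mathcal E(m+1;f)\le4n\eta^2(kg)^{2(k-1)}\gamma^{-2k}$. Substituting the value of $\eta$ gives the claim. ∎

## 5 Example: a repeated eigenvalue

Let $\lambda_1=\dots=\lambda_k=\lambda$, so that $\gamma_{\min}=0$ when $k\ge2$. Define
$$\Delta_s=\min\Big\{\max_{x\in\Sigma}|p(x)|:\ p\in\mathbb P_s,\ p(\lambda)=1\Big\}.$$

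A *Krylov method* with $m$ matvecs chooses at most $m+k$ starting vectors $b_j$ independently of $A$. It chooses depths $s_j\ge0$ with $\sum_js_j\le m$, possibly adaptively. It returns a matrix of rank at most $k$ with range in $\sum_j\mathcal K_{s_j+1}(A,b_j)$. This covers Algorithms 3–5 of [15] with any block size, as well as the variant in the conclusion of that paper.

**Theorem 5.1.** *Let $b=m+k$ and $n\ge900b^2$.*

*(i) If $m\ge k$, then for every $\alpha>\Delta_{m-k+1}^{1/k}$, some algorithm with $m$ matvecs reaches accuracy $Ckb\sqrt n\,\alpha/\gamma$.*

*(ii) If any algorithm with $m$ matvecs reaches accuracy $\varepsilon\in(0,\gamma/2]$, then $\varepsilon\ge\gamma^2\sqrt n\,\Delta_m^{1/k}/(40b)$.*

*(iii) If a Krylov method does so, then $\varepsilon\ge\gamma\sqrt n\,\Delta_{\lfloor m/k\rfloor}/(25b)$.*

When $\Delta_s$ decays geometrically, $\Delta_m^{1/k}$ and $\Delta_{\lfloor m/k\rfloor}$ decay at the same rate. They differ when the decay is faster, and most of all when $\Sigma$ is finite.

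**Corollary 5.2.** *Let $|\Sigma|=D$ and $n\ge900k^2(D+1)^2$. The least $m$ such that every accuracy $\varepsilon>0$ can be reached with $m$ matvecs is exactly $k+D-1$. For Krylov methods it is exactly $kD$. Accuracy $\varepsilon=0$ takes exactly $kD$ matvecs, even for general algorithms.*

Both results are proved in Appendix B. For $k=D$ the separation is quadratic, which is the order of the overhead in the simulation of [6].

The separation is not confined to small errors. Take $D\ge2$, $\lambda=1$, $n$ as in Corollary 5.2, and
$$\Sigma=\Big\{\frac{\cos(j\pi/(D-1))}{\cosh(1/(D-1))}:\ j=0,\dots,D-1\Big\}.$$
The extremal property of Chebyshev polynomials gives $\Delta_{D-1}=1/\cosh1>0.64$. Consider a Krylov method with fewer than $kD$ matvecs, run on the hard instance. By (14) below, with probability at least $0.97$, some leading eigenvector makes an angle greater than $\pi/4$ with its whole search space. Its output then satisfies
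$$\|\exp(\beta A)-B\|_2\ge\|\exp(\beta A)\|_2/\sqrt2$$
for every $\beta>0$. Yet the optimal relative error tends to zero as $\beta\to\infty$, and $k+D-1$ matvecs suffice to come arbitrarily close to it.

## 6 Conclusion

The gap factor in the single-vector bound of [15] belongs to the problem at accuracies below the gaps. At accuracies above them, a forcing term removes the dependence on the gaps. The degree $d(\eta)$ covers both regimes. In large dimension, it determines the worst-case complexity up to constants for any prescribed leading eigenvalues and trailing set satisfying (3).

We do not know whether the factor $\log2k$ in Theorem 3.6 is needed when the eigenvalues are unknown. It also remains open whether the lower bound extends to prescribed simple trailing eigenvalues, and how the complexity depends on the working precision.

## Appendix A Proof of Theorem 3.6

Let $L=\lceil C_1\log2k\rceil$ and $h=\tau^{C_2}$. We choose $C_1$, then $C_2$, and then the constant $C$ of the theorem sufficiently large.

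Put $\xi=\sqrt{\mathcal E(s;f)}/\gamma$. For $a\le k$ we have $|f(\lambda_a)|\ge\gamma$. So (1) and Lemma 3.3 provide $p_a\in\mathbb P_{s-1}$ such that $|p_a|\le\xi$ at the trailing eigenvalues and $|p_a(z)|\ge1/2$ for $|z-\lambda_a|\le3h$. Let $\chi(x)=\prod_{j\le k}(x-\lambda_j)$.

*Choosing the shifts.* Draw standard Gaussian vectors $g_1,\dots,g_L$. For each grid point $y\in h\mathbb Z\cap[-2,2]$, put $S_y=I+(A-yI)^2/h^2$ and compute
$$\mu(y)=\frac1L\sum_{l=1}^L\ \max_{v\in\mathcal K_{k+s}(A,g_l)}\big(2g_l^Tv-v^TS_yv\big).$$
All these numbers together cost $L(k+s)$ matvecs. List the grid points in decreasing order of $|f(y)|$, repeating each $\lfloor3\mu(y)\rfloor$ times. Keep the first $30k$ entries, or all of them if there are fewer, and call them $y_1,\dots,y_\ell$.

Put $\nu_i=L^{-1}\sum_l(u_i^Tg_l)^2$. By chi-squared concentration and Markov's inequality, with probability at least $0.98$ we have $1/2\le\nu_i\le2$ for all $i\le k$, and $\sum_{i\le n}\nu_i\le100n$. Assume this event. We claim that each $\lambda_a$, $a\le k$, can be assigned its own retained entry within distance $h/2$.

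*Enough copies are listed.* Assign each leading eigenvalue to a nearest grid point. Suppose $y$ receives $k_y\ge1$ of them, including $\lambda_a$. Let $\psi$ be the product of $p_a\chi$ with the real polynomial of degree at most one that makes $\psi(y\pm\mathrm ih)=1$.

Since $|(p_a\chi)(y+\mathrm ih)|\ge h^k/2$, at the trailing eigenvalues we have
$$|\psi|\le8\xi\,2^kh^{-k-1}\le1.$$
The polynomial $1-\psi$ is divisible by $(x-y)^2+h^2$. Therefore $v=S_y^{-1}(I-\psi(A))g_l$ lies in $\mathcal K_{k+s}(A,g_l)$. Its objective value is $g_l^TS_y^{-1}(I-\psi(A)^2)g_l$. As $\psi$ vanishes at the leading eigenvalues, this gives $\mu(y)\ge\frac45\cdot\frac12k_y$. Hence $\lfloor3\mu(y)\rfloor\ge k_y$.

*These copies are retained.* Let $\mathcal G$ be the set of grid points with $|f(y)|\ge|f(\lambda_k)|-h$. It contains all the assigned points, and its entries come first in the list. Its points are at least $\gamma/2$ from the trailing eigenvalues.

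Maximizing over all $v\in\mathbb R^n$ shows that $\mu(y)\le\sum_i\nu_i/(1+(\lambda_i-y)^2/h^2)$. For fixed $i$, the sum of $1/(1+(\lambda_i-y)^2/h^2)$ over the grid is at most $1+\pi$. Thus
$$\sum_{y\in\mathcal G}\mu(y)\le2k(1+\pi)+100n\cdot\frac5h\cdot\frac{4h^2}{\gamma^2}\le10k.$$
All entries from $\mathcal G$ are therefore retained, which proves the claim.

*The approximation.* Run Algorithm 1 with fresh randomness, $L$ repetitions, depth $q=s+31k$, and shifts $z_j=y_j+\mathrm ih(1+j/\ell)$. For the analysis, relabel the shifts so that $|y_a-\lambda_a|\le h/2$ for $a\le k$. The polynomials
$$\phi_a(x)=\frac{(p_a\chi)(x)}{(p_a\chi)(z_a)}\prod_{j\le\ell,\ j\ne a}\frac{x-z_j}{z_a-z_j}$$
have degree at most $q$. At the trailing eigenvalues they satisfy
$$|\phi_a|\le2\xi(2/h)^k(4\ell/h)^\ell\le h/\gamma.$$
So (8) holds with $h_0=h$.

Lemma 3.4(i) with $\nu=1$ gives $\sigma_k(X)\ge1$ with probability at least $0.99$. With the same probability, $\|\Omega\|_F\le10\sqrt{n\ell L}$. Lemmas 3.2 and 3.1 then give $\operatorname{err}(B)\le\varepsilon$ for large $C_2$. The total failure probability is at most $0.05$. ∎

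## Appendix B Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* (i) Put $s=m-k+1$ and $h=2\alpha$. If $h>\gamma/(5s)$, return $B=0$, whose excess error is at most $\sqrt k$. Otherwise let $p$ attain $\Delta_s$. As in Lemma 3.3, we may assume that $p$ has no root within $\gamma/2$ of $\lambda$. Write $p(\lambda+hy)=\sum_{r=0}^sa_ry^r$. Then $a_0=1$ and $\sum_r|a_r|\le(1+2h/\gamma)^s\le3/2$.

Let $H=(A-\lambda I)/h$. With independent standard Gaussian vectors $\omega_1,\dots,\omega_{m+1}$, compute
$$w_0=0,\qquad w_{t+1}=Hw_t+\omega_{t+1}\quad(0\le t\le m),\qquad v_t=\sum_{r=0}^sa_rw_{t+r}\quad(1\le t\le k). \tag{13}$$
This takes $m$ matvecs. Return $B=f(\lambda)YY^T$, where $Y$ is an orthonormal basis for the range of $V=[v_1\ \cdots\ v_k]$.

Since $U_k^TH=0$, we have $U_k^TV=U_k^T[\omega_1\ \cdots\ \omega_{m+1}]\mathcal T$, where $\mathcal T$ is the $(m+1)\times k$ Toeplitz matrix of the $a_r$. Now $\sigma_k(\mathcal T)\ge1-\sum_{r\ge1}|a_r|\ge1/2$. A standard Gaussian $k\times k$ matrix has smallest singular value at least $c/\sqrt k$ with probability $0.95$ [9]. So $\sigma_k(V)\ge c/(2\sqrt k)$ with that probability.

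Next project all vectors onto the trailing invariant subspace. There $\|H^{-1}\|_2\le h/\gamma\le1$ and $\|H\|_2\le1/\alpha$. The vectors
$$x_t=-\sum_{r=1}^{m+1-t}H^{-r}\omega_{t+r}$$
satisfy the same recurrence as the $w_t$. Hence $w_t=x_t-H^tx_0$, and
$$v_t=\sum_ra_rx_{t+r}-H^{t-1}p(A)Hx_0.$$
With $S=\sum_t\|\omega_t\|_2$, we have $\|x_t\|_2\le Sh/\gamma$ and $\|Hx_0\|_2\le S$. Therefore
$$\|U_{n\setminus k}^Tv_t\|_2\le\frac{3Sh}{2\gamma}+\alpha^{1-k}\Delta_sS\le\frac{2Sh}\gamma.$$
With probability $0.95$, $S\le20b\sqrt n$. Finally,
$$\operatorname{err}(B)^2=2f(\lambda)\sum_{j>k}\big(f(\lambda)-f(\lambda_j)\big)\|Y^Tu_j\|_2^2\le\frac{4\|U_{n\setminus k}^TV\|_F^2}{\sigma_k(V)^2},$$
which proves (i).

(ii) Theorem 4.3 gives $d(\eta)\le m$, and hence $\Delta_m\le(\eta/\gamma)^k$.

(iii) Let $s=\lfloor m/k\rfloor$, and assume $\Delta_s>0$. The Helly argument of Theorem 4.3 gives a set $\Sigma'$ of at most $s+1$ points such that $\max_{\Sigma'}|p|\ge0.9\Delta_s|p(\lambda)|$ for all $p\in\mathbb P_s$. Use the hard instance for $\Sigma'$.

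Choose, independently of $U$, an $n\times b$ matrix with orthonormal columns whose range contains the starting vectors. Multiply it by the triangular QR factor of an independent standard Gaussian $n\times b$ matrix, and call the result $\Omega$. Then $U^T\Omega$ is standard Gaussian, so (10) holds with probability at least $0.97$. Write $b_j=\Omega\beta_j$.

Fewer than $k$ of the depths exceed $s$. So some unit vector $u\in\operatorname{range}(U_k)$ is orthogonal to every $b_j$ with $s_j>s$. For any vector $y=\sum_jp_j(A)b_j$ in the search space, consider
$$p(x)=\sum_jp_j(x)\,u^Tb_j=u^T\Omega\sum_jp_j(x)\beta_j.$$
This polynomial has degree at most $s$, and $p(\lambda)=u^Ty$. By (10), $|p|\le\rho\|U_{n\setminus k}^Ty\|_2$ on $\Sigma'$. Consequently
$$\tan\angle(u,\text{search space})\ge0.9\,\Delta_s/\rho. \tag{14}$$
By (9), $\operatorname{err}(B)\ge(\gamma/\sqrt2)\min\{1,\,0.9\Delta_s/\rho\}$. Since $\varepsilon\le\gamma/2$ and $\rho=15b/\sqrt n$, this proves (iii). ∎

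*Proof of Corollary 5.2.* We have $\Delta_D=0<\Delta_{D-1}$. By Theorem 5.1(i), $k+D-1$ matvecs reach every positive accuracy. By Theorem 5.1(iii), Krylov methods need at least $kD$. Applying the polynomial with root set $\Sigma$ to $k$ Gaussian vectors recovers the eigenspace exactly, almost surely, with $kD$ matvecs.

Suppose that $m=k+D-2$ matvecs reach every positive accuracy. By Theorem 4.3, $m\ge k$, so $D\ge2$. Apply Lemma 4.2 with $\Sigma'=\Sigma$, and fix $y\in\Sigma$. By (c),
$$p(x):=\det\frac{\Phi(x)-\Phi(y)}{x-y}=(-1)^k\det\begin{bmatrix}I-xN&K'\\J_y&0\end{bmatrix}.$$
Each nonzero term of the last determinant contains exactly $m-k$ entries of $I-xN$. So $\deg p\le D-2$.

As $\varepsilon\to0$, property (b) forces $p\to0$ at the $D-1$ points of $\Sigma\setminus\{y\}$. By interpolation, $p(\lambda)\to0$. But $\Phi(\lambda)=I$ gives $p(\lambda)\to(\lambda-y)^{-k}$, a contradiction.

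Finally, suppose that $m=kD-1$ matvecs reach accuracy zero. Then $\Phi$ vanishes on $\Sigma$, so $\det\Phi$ has at least $kD$ roots, counted with multiplicity. By (11) and (12), $\det\Phi$ has degree at most $m$ and equals one at $\lambda$. This is again a contradiction. ∎
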